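# Safety Synthesis Sans Splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Bloem, Chockler, Ebrahimi, Fisman and Riener gave an algorithm, S⁴, that learns a transducer contained in an unknown safety language. Their main theorem bounds its cost by a polynomial in the rank $n$ of the target, its incompatibility $m$, and the counterexample length $\ell$. We give a short proof with smaller bounds: $n^2$ conjecture queries and $O(\ell n^3|\Sigma|^2)$ membership queries. The proof needs no analysis of table splitting, because the definition of rank already rules splitting out. We also examine targets whose rank is undefined. With natural substitutes for the rank, the theorem is false for every deterministic learner. For non-blocking targets, a simpler learner recovers the bounds, however many implementations conflict.

## 1 Introduction

Reactive synthesis builds a system that is correct by construction, provided someone first writes down what correctness means. Query learning offers an alternative in which a teacher only judges behaviors and candidate systems. Angluin's L\* algorithm [1] learns regular languages in this way, and it has been adapted to nondeterministic automata [4] and nondeterministic Mealy machines [6]. Learning has also been used to find strategies in safety games that are given in advance [7, 8].

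Bloem et al. [3] study a setting in which the target language $U$ is unknown and may contain many implementations, any one of which is an acceptable answer. Their algorithm S⁴ records sets of outputs in an observation table, and splits the table when these sets conflict. Their main result [3, Theorem 4.5] states that S⁴ runs in polynomial time, with $O((mn|\Sigma|)^2)$ conjecture queries and $O(m\ell(n|\Sigma|)^3)$ membership queries. Their proof, the only one we know of, first analyzes a single table and then bounds the tree of tables produced by splitting.

Our proof rests on two observations. First, the rank is the index of a congruence on input words, and *reflexivity* of this congruence says that past outputs do not affect what is allowed later. Hence there is only ever one table. Second, progress can be measured on the target: every counterexample permanently separates a new ordered pair of its $n$ classes.

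The second step refines the count of broken implications between rows in [3, Lemma 4.4]. It uses the breakpoint argument of Rivest and Schapire [9]; see also [5]. Inclusion between rows, and a quadratic bound on conjectures, appeared earlier in NL\* [4].

The first observation also shows that the hypothesis of the theorem is narrower than the motivation of [3] suggests. We prove the theorem under its stated definition of rank. Separately, we show that its natural broader readings are false, and we prove a replacement that does allow conflicting implementations.

**An illustrative example.** Let the inputs be $r,\bar r$ (request or not) and the outputs $g,\bar g$ (grant or not). Suppose each request must be granted in the next step. The current obligation then depends only on the last input, and the rank is 2.

Now allow the grant to come in the same step or the next. After input $r$, the obligation depends on whether $g$ was emitted. The word $r$ is therefore not congruent to itself, and the rank is undefined. This target, taken from [3], is covered by our Theorem 5.3.

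**Outline.** Sections 2 and 3 recall the setting and the algorithm. Section 4 contains the whole proof of the main theorem. Section 5 treats targets without a rank, and Section 6 concludes. The appendix proves the negative results and treats a second version of the algorithm.

## 2 Definitions and Notations

Fix finite nonempty alphabets $\Sigma$ of inputs and $\Gamma$ of outputs. We write $w[i]$ for the $i$-th letter of a word, counting from 1, and $w[..i]$, $w[i..]$, $w[i..j]$ for its prefixes, suffixes and infixes.

**Bi-languages.** A *bi-word* is a word over $\Sigma\times\Gamma$. The bi-word with input $v$ and output $u$ is written $v\oplus u$. A *symbolic word* $(\sigma_1,\theta_1)\cdots(\sigma_k,\theta_k)$, with $\emptyset\ne\theta_i\subseteq\Gamma$, stands for the set of bi-words obtained by choosing one output from each $\theta_i$.

The target is a safety language $U\subseteq(\Sigma\times\Gamma)^\omega$, and $P$ denotes its set of finite prefixes. The *residual* of $x\in P$ is $\{z\mid xz\in P\}$.

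**Transducers.** A *symbolic transducer* has finitely many states, an initial state $q_0$, nonempty successor sets $\delta(q,\sigma)$, and nonempty output sets $\eta(q)$. It *generates* a bi-word $v\oplus u$ of length $k$ if it has a run $q_0,\dots,q_k$ with $q_i\in\delta(q_{i-1},v[i])$ and $u[i]\in\eta(q_i)$ for $1\le i\le k$.

A transducer is *concrete* if all these sets are singletons. It is *consistent* if the bi-words it generates on each input form a symbolic word. It is *contained* in $U$ if all the finite bi-words it generates lie in $P$.

As in [3], we assume that $U$ is *realizable*: it contains a concrete transducer. In particular, every $v\in\Sigma^*$ is the input of some word of $P$.

## 3 The Learning Algorithm

The queries, tables and algorithm in this section are those of [3].

### 3.1 Setting and Data Structures

**Queries.**

- A *symbolic membership query* takes a symbolic word $W$ and an input $\sigma$, and returns
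$$\mathrm{SMQ}(W,\sigma)=\{\gamma\in\Gamma\mid W\cdot(\sigma,\gamma)\subseteq P\}.$$
An empty answer comes with a word of $W\cdot(\sigma,\Gamma)$ outside $P$. One such query decides whether a given bi-word, or all of a given symbolic word, lies in $P$.
- A *symbolic conjecture query* (SCQ) accepts a transducer if it is contained in $U$. Otherwise it returns a *counterexample*, a generated bi-word outside $P$.

Throughout, $\ell\ge1$ bounds the length of the counterexamples returned by conjecture queries.

**Symbolic observation tables.** A table has finite prefix-closed sets $R,C\subseteq\Sigma^*$ of rows and columns, and a *basis* $B\subseteq R$. Once filled, the entry $M(r,c)$ is a set of outputs that depends only on the word $rc$. The exception is $M(\epsilon,\epsilon)=\{\star\}$, where $\star\notin\Gamma$. We write $\mathcal H(v)$ for the symbolic word with input $v$ whose $i$-th output set is the entry for $v[..i]$.

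Row $r$ *covers* row $r'$ if $M(r,c)\subseteq M(r',c)$ for all $c\in C$. The table is *closed* if it is filled, $B\Sigma\subseteq R$, and each row in $B\Sigma$ is covered by a row in $B$.

**Extracting a transducer.** A closed table defines a transducer with state set $B$, initial state $\epsilon$, and
$$\eta(b)=M(b,\epsilon),\qquad \delta(b,\sigma)=\{b'\in B\mid b'\text{ covers }b\sigma\}.$$

### 3.2 The Learning Algorithm

S⁴ starts with $R=C=B=\{\epsilon\}$ and repeats whichever of the following steps applies.

**Fill and rebase** (the table is not closed).

1. Add $B\Sigma$ to $R$.
2. Fill the blank entries, shorter words first. The entry for $v\sigma$ is $\mathrm{SMQ}(\mathcal H(v),\sigma)$. If an answer is empty, abandon the step and call *split*, which replaces the table by several tables. (Only Appendix A.2 needs its details.)
3. Let $B$ consist of the rows that are minimal under entrywise inclusion. Among rows with equal entries, take only the one added first.

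After this step every row is covered by a row of $B$. Because of $\star$, the row $\epsilon$ is incomparable with all other rows and stays in $B$.

**Conjecture** (the table is closed).

1. Submit the extracted transducer, and return it if it is accepted.
2. Otherwise cut the counterexample to its shortest prefix $w=v\oplus u$ outside $P$. Find a run $\epsilon=b_0,b_1,\dots,b_k$ generating $w$.
3. For $0\le i<k$, let *test $i$* ask whether $\mathcal H(b_i)\cdot w[i+1..]\subseteq P$. Test $0$ fails, and test $k$ is declared passed. Take the first $i$ such that test $i-1$ fails and test $i$ passes.
4. Add $v[i+1..]$ and its prefixes to $C$.

This is S⁴ with the counterexample optimization of [3, Section 3.2]. We have made two details explicit. Ties between equal rows are broken by age, and a new column brings its prefixes with it, as the definition of a table requires. The unoptimized column rule, which is the one displayed in Algorithm 1 of [3], is treated in Appendix A.1.

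## 4 Correctness and Complexity

**The Rank Measure.** Write $v_1\sim_U v_2$ if
$$x_1z\in P\iff x_2z\in P$$
for all bi-words $z$ and all $x_1,x_2\in P$ with inputs $v_1,v_2$, respectively. In [3] this relation is introduced as a right congruence, and $\mathit{rank}(U)$ is its index. The hypothesis $\mathit{rank}(U)=n$ thus says that $\sim_U$ is an equivalence relation with $n$ classes. We denote the class of $v$ by $[v]$.

**The Incompatibility Measure.** Take two consistent transducers contained in $U$. For an input $v$, let $W_v$ be the positionwise union of their symbolic words on $v$. The transducers are *incompatible* if $\mathrm{SMQ}(W_v,\sigma)=\emptyset$ for some $v$ and $\sigma$. The largest size of a pairwise incompatible family is $\mathit{incompatibility}(U)$. It is at least 1, since $U$ is realizable.

**Termination and Complexity Results.** Assume $\mathit{rank}(U)=n$. For $v\ne\epsilon$, let $\tau(v)$ be the set of last outputs of the words of $P$ with input $v$. This set is nonempty. Put $\tau(\epsilon)=\{\star\}$. We first show that the table simply records $\tau$.

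**Lemma 4.1.**

(a) *For $d\ne\epsilon$, the set $\tau(vd)$ depends only on $[v]$ and $d$.*

(b) *$v\oplus u\in P$ if and only if $u[i]\in\tau(v[..i])$ for all $1\le i\le|v|$.*

(c) *S⁴ never calls split, and every filled entry satisfies $M(r,c)=\tau(rc)$.*

*Proof.* Since $v\sim_U v$, all words of $P$ with input $v$ have the same residual $P_v$, and it depends only on $[v]$. The words of $P$ with input $vd$ are exactly the words $xz$ where $x\in P$ has input $v$ and $z\in P_v$ has input $d$. So for $d\neq\epsilon$, the set $\tau(vd)$ consists of the last outputs of these words $z$. This proves (a).

Taking $d=\sigma$, we obtain for every $x\in P$ with input $v$ that
$$x\cdot(\sigma,\gamma)\in P\iff\gamma\in\tau(v\sigma).\tag{1}$$
As $P$ is prefix-closed, (b) follows by induction on length.

For (c), suppose the entries filled so far agree with $\tau$, and the entry for $v\sigma$ is next. By (b), $\mathcal H(v)\subseteq P$. By (1), the query returns $\tau(v\sigma)$, which is nonempty. ∎

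Call an ordered pair of classes $([r],[r'])$ *separated* if $\tau(rd)\not\subseteq\tau(r'd)$ for some nonempty $d\in C$. By Lemma 4.1(a), this does not depend on the representatives. Columns are never removed, so a separated pair stays separated.

**Lemma 4.2.** *Every counterexample separates a new pair.*

*Proof.* Use the notation of the conjecture step, and put $r=b_i$ and $r'=b_{i-1}v[i]$. Before the update, $r$ covers $r'$. Hence $([r],[r'])$ is not yet separated, and
$$u[i]\in\tau(r)\subseteq\tau(r').\tag{2}$$
Test $i-1$ fails. The output sets of $\mathcal H(b_{i-1})$ agree with $\tau$, so Lemma 4.1(b) gives a position $j\ge i$ with $u[j]\notin\tau(b_{i-1}v[i..j])$. By (2), $j>i$. Thus $d=v[i+1..j]$ is nonempty and $u[j]\notin\tau(r'd)$.

Test $i$ passes, so Lemma 4.1(b) gives $u[j]\in\tau(rd)$. The update puts $d$ into $C$, which separates $([r],[r'])$. ∎

The main theorem now follows by counting.

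**Theorem 4.3.** *Let $\mathit{rank}(U)=n$ and $\mathit{incompatibility}(U)=m$. Then S⁴ returns a transducer contained in $U$ after at most $n^2$ SCQs and $O(\ell n^3|\Sigma|^2)$ SMQs. Its running time is polynomial in $n$, $\ell$ and the alphabet sizes. In particular, the bounds $O((mn|\Sigma|)^2)$ and $O(m\ell(n|\Sigma|)^3)$ of [3, Theorem 4.5] hold.*

*Proof.* By Lemma 4.1(c), there is a single table.

*Columns.* No class is separated from itself, so Lemma 4.2 allows at most $n(n-1)$ counterexamples. Hence there are at most $n(n-1)+1\le n^2$ conjectures, and $|C|\le1+\ell n(n-1)\le\ell n^2$.

*Rows.* Give a nonempty word $v\sigma$ the *type* $([v],\sigma)$. By Lemma 4.1(a), rows of the same type agree in every column. Rows are never removed, so only the oldest row of each type can ever enter $B$. Thus at most $1+n|\Sigma|$ words ever belong to $B$. Every nonempty row extends one of them by a letter, so $|R|\le1+|\Sigma|(1+n|\Sigma|)$.

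*Termination.* After a fill-and-rebase step, the table can fail to be closed only because $B\Sigma\not\subseteq R$. The next step is then either a conjecture or adds a row. So there are at most $|R|+2n^2$ steps, and the last is an accepted conjecture.

*Cost.* Each entry costs at most one SMQ. Each counterexample costs at most $2\ell$ more, for shortening and for the tests. The total is at most $|R||C|+2\ell n^2=O(\ell n^3|\Sigma|^2)$. Since $R$ is prefix-closed, all queried words have length at most $|R|+\ell$. Comparing rows, and finding a run by forward search, take polynomial time. ∎

In fact $m=1$ under this hypothesis. Contained transducers emit only outputs allowed by $\tau$, so every $W_v$ lies in $P$, and (1) gives $\mathrm{SMQ}(W_v,\sigma)=\tau(v\sigma)\ne\emptyset$.

## 5 Targets Without a Rank

The relation $\sim_U$ is always symmetric and transitive. As we have just seen, it cannot be reflexive when $U$ contains conflicting implementations. To apply the theorem to such targets, one must replace the rank by something else. By a *substitute rank* we mean either of the following:

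- the number of residuals of words of $P$, which is the size of the minimal DFA for $P$ without its rejecting sink;
- the index of any equivalence relation on $\Sigma^*$ that contains $\sim_U$, such as its reflexive closure.

With any of these, the theorem fails for every deterministic learner.

**Proposition 5.1.** *For every $k\ge1$ there is a family of realizable safety targets with $|\Sigma|=|\Gamma|=2$, incompatibility 1, and all substitute ranks at most $2k+2$, on which every deterministic learner needs at least $2^k-1$ queries in the worst case. This holds with $\ell=k+1$.*

These targets have dead ends: an output is allowed now, but a later input leaves no legal response. Call $U$ *non-blocking* if $\mathrm{SMQ}(x,\sigma)\ne\emptyset$ for all $x\in P$ and $\sigma\in\Sigma$. Excluding dead ends does not restore the bound for S⁴.

**Proposition 5.2.** *For every $t\ge2$ there is a non-blocking target with $|\Sigma|=1$, $|\Gamma|=2t$, incompatibility 2, and all substitute ranks at most $4t+4$, on which S⁴ asks at least $\binom{2t}{t-1}$ SMQs. This holds with $\ell=2t+2$.*

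For non-blocking targets, however, a learner can avoid conflicts by committing to one output. Order $\Gamma$. For $x\in P$, put
$$x\circ\sigma=x\cdot(\sigma,\min\mathrm{SMQ}(x,\sigma)).$$
Call the words obtained from $\epsilon$ by such extensions *greedy*. They all lie in $P$. The next proof is the Rivest–Schapire argument [9], applied to greedy words.

**Theorem 5.3.** *Let $U$ be non-blocking, and suppose its greedy words have at most $n$ distinct residuals. Then a concrete transducer contained in $U$ can be learned in polynomial time, with at most $n$ SCQs and $O(n^2|\Sigma|+n\log\ell)$ SMQs.*

*Proof.* Maintain a set $S$ of greedy words and a set $E$ of bi-words, initially $\{\epsilon\}$ and $\emptyset$. Call $x$ and $y$ *alike* if $xz\in P\Leftrightarrow yz\in P$ for all $z\in E$. While some $s\circ\sigma$ with $s\in S$ is alike to no member of $S$, add it to $S$. Distinct members of $S$ are never alike, so they have distinct residuals and $|S|\le n$.

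Then conjecture the machine with states $S$ and initial state $\epsilon$ defined as follows. In state $s$, on input $\sigma$, it emits the last output of $s\circ\sigma$ and moves to the member of $S$ alike to $s\circ\sigma$. Storing the last output in the state turns this machine into a concrete transducer.

Let $w=v\oplus u$ be a counterexample, with run $s_0,\dots,s_k$. The word $s_iw[i+1..]$ is outside $P$ for $i=0$ and inside $P$ for $i=k$. Bisection finds an $i$ with
$$s_{i-1}w[i..]\notin P,\qquad s_iw[i+1..]\in P.$$
Add $w[i+1..]$ to $E$. This distinguishes $s_{i-1}w[i]=s_{i-1}\circ v[i]$ from $s_i$, the only member of $S$ to which it was alike. So $S$ grows, and there are at most $n-1$ counterexamples.

With answers stored, the extensions cost at most $n|\Sigma|$ SMQs, the comparisons at most $(1+n|\Sigma|)(n-1)$, and the bisections at most $(n-1)\lceil\log_2\ell\rceil$. Members of $S$ have length less than $n$, so the time is polynomial. ∎

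One may take $n$ to be the number of residuals of $P$. One may also take the index of the reflexive closure of $\sim_U$, since each input has exactly one greedy word. The incompatibility may be arbitrary, even infinite.

## 6 Discussion

Under the stated definition of rank, the complexity theorem for S⁴ reduces to counting pairs of classes. Neither the tree of tables nor any property of incompatible transducers is needed.

Beyond that definition, incompatibility does not measure the difficulty of finding an implementation. A target with no conflicts can require exponentially many queries, while every regular non-blocking target admits efficient learning. The learner of Theorem 5.3 returns just one concrete implementation. We leave open how permissive a symbolic transducer can be learned efficiently when implementations conflict.

## A Omitted Proofs

Section 4 does not depend on this appendix.

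### A.1 The unoptimized column rule

Algorithm 1 of [3] adds all prefixes and all suffixes of the shortened counterexample's input to $C$. The result need not be prefix-closed, so the word $\mathcal H(v)$ in a fill query may be undefined. One can repair this by closing $C$ under prefixes, or by dropping that requirement and obtaining the missing outputs elsewhere.

**Claim A.1.** *Let $\mathit{rank}(U)=n$ and use the unoptimized rule. If $C$ is then closed under prefixes, the bounds of Theorem 4.3 hold with $\ell^2$ in place of $\ell$. If prefix-closure is not required, the entries can be filled so that these bounds hold unchanged.*

*Proof.* Suppose the entries agree with $\tau$. For a shortened counterexample $v\oplus u$ with run $b_0,\dots,b_k$, Lemma 4.1(b) gives $u[k]\notin\tau(v)$, while $u[k]\in\tau(b_k)$. So the sets $\tau(b_iv[i+1..])$, for $i=0,\dots,k$, do not form a descending chain. For some $i\ge1$ and $d=v[i+1..]$ we therefore have
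$$\tau(b_id)\not\subseteq\tau(b_{i-1}v[i]\,d).$$
Since $b_i$ covered $b_{i-1}v[i]$, the word $d$ is nonempty and the corresponding pair of classes is newly separated. This is Lemma 4.2 for the present rule, so the bounds on conjectures, rows and steps carry over.

With prefix-closure, Lemma 4.1(c) applies, and each counterexample adds at most $\ell^2$ columns.

Without it, each counterexample adds at most $2\ell$ columns, and it remains to compute the entries. By (1), $U$ is non-blocking, and $P$ has $n$ residuals. Run the learner of Theorem 5.3 alongside S⁴, without submitting its conjectures. To find $\tau(e\sigma)$, let $x$ be the word that its current machine generates on input $e$, and ask $\mathrm{SMQ}(x,\sigma)$.

If $x\in P$, the answer is $\tau(e\sigma)\ne\emptyset$ by (1). Otherwise the answer is empty, and we give $x$ to that learner as a counterexample and retry. There are at most $n-1$ retries overall. The cost is one SMQ per entry plus $O(n^2|\Sigma|+n\log(|R|+\ell))$, which is within the bound. ∎

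### A.2 Omitted proofs of Section 5

*Proof of Proposition 5.1.* We adapt Angluin's adversary for singleton concepts [2]. Let $\Sigma=\{a,b\}$ and $\Gamma=\{0,1\}$. For $s\in\{0,1\}^k$, let $U_s$ impose one requirement: if the input begins with $a^kb$, then the output begins with $s$.

This is a safety language, realized by emitting $s0^\omega$. Its prefixes are exactly the finite bi-words satisfying the same requirement, since each of these can be continued with input $a^\omega$.

Every run on $a^k$ extends to a run on $a^kb$. So a transducer is contained in $U_s$ exactly when $s$ is its only output on $a^k$. Positionwise unions preserve this property, and the incompatibility is 1.

The residual of a prefix with input $a^j$, where $j\le k$, is determined by $j$ and by whether its output is a prefix of $s$. Every other prefix has the full residual. So there are at most $2k+2$ residuals, and every equivalence containing $\sim_{U_s}$ has index at most $k+2$.

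The teacher starts with all $2^k$ candidates for $s$ and answers as follows.

- To an SMQ whose input, including the last letter, does not begin with $a^kb$, it answers $\Gamma$.
- To any other $\mathrm{SMQ}(W,\sigma)$, it answers $\emptyset$ and returns any word of $W\cdot(\sigma,\Gamma)$.
- To an SCQ, it returns any generated word with input $a^kb$.

In the last two cases it discards the candidate formed by the first $k$ outputs of the returned word. All answers are correct for every remaining candidate. Once only one remains, the teacher answers truthfully for it, with counterexamples of length $k+1$.

After fewer than $2^k-1$ queries, at least two candidates remain. No transducer is contained in both of their targets, so the learner cannot yet stop. ∎

*Proof of Proposition 5.2.* We first recall *split* from [3]. Let $v\oplus u$ be the word accompanying an empty answer, cut to its shortest prefix outside $P$. The table is replaced by one copy for each position $i$. Copy $i$ deletes $u[i]$ from the entry for $v[..i]$, treating a blank entry as $\Gamma$, and erases the entries for proper extensions of $v[..i]$. A copy with an empty entry is discarded. The tables advance breadth-first, each taking one step per round.

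Let $\Sigma=\{a\}$ and $k=2t+2$, and divide $\Gamma$ into two halves of $t$ letters. The target requires outputs number $1$ and $k$ to lie in the same half. It is non-blocking and has at most $2k$ residuals. All inputs of length at least $k$ are related by $\sim_U$, so every substitute rank is at most $2k$.

A consistent contained transducer uses a single half at positions $1$ and $k$. Two such transducers are incompatible exactly when their halves differ. Hence the incompatibility is 2.

The first closed table has rows $\epsilon,a,aa$, and its transducer generates every bi-word. A counterexample of length $k$ adds the column $a^{k-2}$, under either column rule. The next fill reaches $a^k$ and splits. Call this round 1, and let the *depth* of a table be the number of splits in its history.

In a table of depth $d<t$, every filled entry for a nonempty word omits at most $d$ letters of $\Gamma$. This follows by induction. A split deletes one letter. As long as the entry for $a$ meets both halves, a fill query for $a^j$ returns $\Gamma$ if $j<k$, and $\emptyset$ otherwise.

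In a conjecture from such a table, every non-initial state can therefore emit letters of both halves, and the conjecture is rejected. A table of depth $t$ takes no step before round $t+1$. So the algorithm completes round $t$.

Now choose positions $2\le i_1<\dots<i_{t-1}\le k-1$, and follow copy $i_j$ of the split in round $j$. Each of these tables has entry $\Gamma$ for $a$ and a blank entry for $a^k$, so it splits in the following round. In the last table, the filled entries that omit a letter are exactly those at the chosen positions. We obtain $\binom{2t}{t-1}$ distinct tables, each of which asks an SMQ in round $t$. ∎
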